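\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\N}{\mathbb{N}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rest}[2]{#1{\upharpoonright}_{#2}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{An operational characterization of Schnorr randomness\\ by shuffling and non-terminating place selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tadaki proposed to identify the outcomes of repeated trials with a Martin-L\"of random sequence. He supported this thesis by four necessary conditions: outcomes of probability zero do not occur, the law of large numbers holds, and sequences of outcomes are closed under computable shuffling and under partial computable place selection. We determine how much randomness these conditions force.
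Let $P$ be any finite probability space, and admit only selections which choose infinitely many terms from every sequence. We prove that the largest class satisfying the conditions consists exactly of the sequences passing all finite $P$-tests. For computable $P$ this is Schnorr randomness. Three permutations alternating with three selections suffice.
Without computability requirements, the proof shows that every null set of sequences of positive-probability outcomes is excluded by finitely many instances of the law of large numbers for rearranged subsequences. Thus reordering the trials removes Ville's objection to collectives.
On the other hand, for every computable $P$ with at least two outcomes of positive probability, the four conditions do not imply Martin-L\"of randomness, even when all partial computable selections are admitted. They do imply it for sequences which are not of high Turing degree.
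\end{abstract}

\section{Introduction}

Tadaki~\cite{T16} put forward the thesis that an infinite repetition of a trial, described by a finite probability space $P$, produces a Martin-L\"of $P$-random sequence. He calls such a sequence an \emph{ensemble}. His evidence is that ensembles meet four demands which intuition places on probability. Outcomes of probability zero never appear. Frequencies converge to probabilities. An observer who reorders the trials by a computable rule, fixed in advance, again sees an ensemble. So does an observer who decides from the past outcomes whether to keep the next one.

He offers these conditions as necessary ones, and notes that the randomness notion in the thesis should be as weak as possible. This leads to the converse problem.

\begin{quote}
\textbf{Question}: What is the weakest notion of randomness satisfying the four conditions? In particular, do they imply the thesis?
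\end{quote}

The only statistical law among the conditions is the law of large numbers, and the two operations merely move and delete outcomes. We show that the conditions nevertheless force Schnorr randomness when $P$ is computable, and a natural version of it for every $P$. We also show that they do not force Martin-L\"of randomness.

\subsection{Historical background}

Von Mises defined a \emph{collective} by the stability of frequencies under place selections, and Church~\cite{Ch40} required the selections to be computable. Two defects of this definition are well known. Ville~\cite{Vi39} showed that every countable family of selections admits a collective for the fair coin whose running frequency never falls below $1/2$. Such a collective violates the law of the iterated logarithm. Loveland~\cite{Lo66} showed that Church's collectives are not closed under computable permutations.

Allowing a selection to inspect the trials out of order, as Kolmogorov and Loveland did, does not capture all laws of probability. Van Lambalgen~\cite{vL87} and Shen~\cite{Sh89} used independent trials with a slowly vanishing bias to obtain sequences which are far from random but have stable frequencies. Merkle~\cite{Me03} later found that stability under Kolmogorov--Loveland selections is not inherited by selected subsequences. Hence compositions of rules are stronger than single rules.

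Frequency characterizations of randomness are known for much larger classes of transformations. Schnorr~\cite{Sch71} characterized his notion by the law of large numbers for the images under all almost everywhere computable measure-preserving maps (see Rute~\cite{Ru16}). G\'acs, Hoyrup, and Rojas~\cite{GHR} gave a version for mixing dynamical systems. Those maps may compute new symbols, so a test can be built directly into the output. A shuffling or a selection has no such power.

\subsection{Contribution of the paper}

Call a selection \emph{non-terminating} if it chooses infinitely many terms from every sequence. We prove three results.

\begin{enumerate}
\item For every finite probability space $P$, computable or not, the four conditions with non-terminating selections define exactly the sequences which pass all finite $P$-tests (Theorem~\ref{main}). For computable $P$ these are the Schnorr $P$-random sequences. In particular, closing Church's definition under both operations, which repairs Loveland's defect, also repairs Ville's.
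\item For every null set there are finitely many compositions of three permutations and three selections, not necessarily computable, with the following property. Each member of the set either contains an outcome of probability zero or violates the law of large numbers after one of these compositions (Corollary~\ref{null}). Ville introduced martingales because selections alone cannot exclude all null sets. Selections together with permutations can.
\item Let $P$ be computable, with at least two outcomes of positive probability. Then the four conditions in their full strength admit a sequence which is not an ensemble (Theorem~\ref{insufficient}). Every such sequence has high Turing degree (Corollary~\ref{high}).
\end{enumerate}

The main step toward (i) and (ii) derives a form of exchangeability from frequencies. Suppose that a block $w$ of outcomes is atypical among its own rearrangements. We let a second block $x$ choose a permutation $\pi_x$, and apply $\pi_x$ to $w$ by means of two selections. Using Kassabov's expanders on the symmetric groups~\cite{Ka07}, we show that $x$ can then be partly predicted from $w$ or from $\pi_xw$. A third selection turns this prediction into a bias.

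Letting an outcome steer a selection, and guessing that outcome afterwards, is an idea which goes back to Merkle~\cite{Me03}. Petrovi\'c~\cite{Pe} divided a small set between two players in a different betting model. Other borrowed techniques are credited where they are used.

\subsection{Organization of the paper}

Section~\ref{prelim} fixes the notation. Section~\ref{hereditary} states the results and reduces the characterization to a covering theorem. Section~\ref{exch} proves the exchangeability theorem, and Section~\ref{cover} deduces the covering theorem. Section~\ref{counter} constructs the sequence in (iii), and Section~\ref{concl} lists what remains open.

\section{Preliminaries}\label{prelim}

\subsection{Basic notation and definitions}

Let $\Omega$ be a finite alphabet and $P$ a probability distribution on it, that is, a finite probability space. Put $\Omega_e=\{a\in\Omega\mid P(a)>0\}$. For a string $\sigma$, let $P(\sigma)$ be the product of the probabilities of its letters. For a set $S$ of strings, let $P(S)=\sum_{\sigma\in S}P(\sigma)$, and let $[S]$ be the set of infinite sequences with a prefix in $S$. The Bernoulli measure on $\Omega^\infty$ is $\lambda_P$.

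Places in a sequence are numbered by $\N^+=\{1,2,\dots\}$. We write $\rest{\alpha}{n}$ for the first $n$ letters of $\alpha$, and $\alpha|_W$ for its letters at the places in $W$, in increasing order. The number of occurrences of $a$ in $\sigma$ is $N_a(\sigma)$. A sequence $\alpha$ satisfies the \emph{law of large numbers} (LLN) if $N_a(\rest{\alpha}{n})/n\to P(a)$ for all $a\in\Omega$. A sequence of finite sets is \emph{computable} if a complete list of the $n$th set can be computed from $n$.

\subsection{Shufflings and selections}

The \emph{shuffling} by an injection $f\colon\N^+\to\N^+$ is the map $\alpha\mapsto\alpha\circ f$. It is a \emph{permutation} if $f$ is bijective.

A \emph{selection function} is a partial function $g\colon\Omega^*\to\{\mathrm{YES},\mathrm{NO}\}$. Its $n$th \emph{decision} on $\alpha$ is $g(\rest{\alpha}{n-1})$, which selects or rejects $\alpha(n)$. The \emph{selection} by $g$ is defined on $\alpha$ if all decisions are defined and infinitely many are YES. Its value is then the sequence of selected letters. The selection is \emph{non-terminating} if it is defined on every sequence.

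For probabilistic arguments we also use the \emph{completed selection} by $g$. It runs up to the first undefined decision, if there is one. If it selects only finitely many letters, it appends an independent auxiliary sequence with distribution $\lambda_P$. The next fact is essentially due to Doob~\cite{Do36}.

\begin{lemma}\label{doob}
Let $Y$ be a random sequence, $Z$ a random variable, and $n\ge0$. Suppose that the part of $Y$ after place $n$ has distribution $\lambda_P$ and is independent of $(Z,\rest{Y}{n})$. Then the output of a completed selection from $Y$ consists of the letters selected from $\rest{Y}{n}$, followed by a sequence which has distribution $\lambda_P$ and is independent of $(Z,\rest{Y}{n})$.
\end{lemma}

\begin{proof}
Each later output letter is either a new auxiliary letter or $Y(t)$ for some $t>n$. The event that it is $Y(t)$, and that the earlier output has a given value, is determined by $\rest{Y}{t-1}$. So in every case it has distribution $P$, given $Z$, $\rest{Y}{n}$, and the earlier output.
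\end{proof}

In particular, shufflings and completed selections preserve $\lambda_P$.

\subsection{Algorithmic randomness}

We follow~\cite{T16}; see also~\cite{DH10}. A \emph{Martin-L\"of $P$-test} is a uniformly r.e.\ sequence of open sets $U_n$ with $\lambda_P(U_n)<2^{-n}$. It is a \emph{Schnorr $P$-test} if, in addition, the measures $\lambda_P(U_n)$ are uniformly computable. A sequence is Martin-L\"of (Schnorr) $P$-random if it avoids $\bigcap_nU_n$ for every such test. We write $\mathrm{ML}_P$ for the set of Martin-L\"of $P$-random sequences, the ensembles.

Tadaki points out that requiring computable measures is unnatural when $P$ is not computable. The following form of test makes no such requirement.

\begin{definition}
A \emph{finite $P$-test} is a computable sequence of finite sets $C_n\subset\Omega^*$ with $\lambda_P([C_n])\le2^{-n}$. A sequence \emph{fails} the test if it lies in $[C_n]$ for infinitely many $n$, and \emph{passes} it otherwise.
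\end{definition}

Part (i) of the next proposition is well known (cf.~\cite[Section~7.1]{DH10}).

\begin{proposition}\label{finite}
\begin{enumerate}
\item If $P$ is computable, a sequence is Schnorr $P$-random if and only if it passes all finite $P$-tests.
\item For any $P$ and any $\lambda_P$-null set $\mathcal N$, there are finite sets $C_n$ with $\lambda_P([C_n])\le2^{-n}$ such that each member of $\mathcal N$ lies in infinitely many $[C_n]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $U_n$ be open with $\lambda_P(U_n)<2^{-n}$. Exhaust $U_{2n}$ by clopen sets $\emptyset=U_{n,0}\subset U_{n,1}\subset\cdots$ with $\lambda_P(U_{2n}\setminus U_{n,k})\le4^{-n-k}$. Choose $C_m$ with
\[
[C_m]=\bigcup_{n=1}^m\,(U_{n,m-n+1}\setminus U_{n,m-n}).
\]
This set has measure at most $m4^{-m}\le2^{-m}$, and each member of $U_{2n}$ lies in $[C_m]$ for some $m\ge n$. This proves (ii). The construction is effective for a Schnorr $P$-test with computable $P$. Conversely, if $P$ is computable and $(C_m)$ is a finite $P$-test, the sets $\bigcup_{m\ge n+2}[C_m]$ form a Schnorr $P$-test.
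\end{proof}

\section{Hereditary collectives}\label{hereditary}

The necessary conditions of~\cite[Section~5]{T16} concern a class $\mathcal E\subset\Omega^\infty$ of possible sequences of outcomes.
\begin{description}
\item[(N1)] $\mathcal E\subset\Omega_e^\infty$.
\item[(N2)] Every member of $\mathcal E$ satisfies the LLN.
\item[(N3)] $\mathcal E$ is closed under computable shufflings.
\item[(N4)] $\mathcal E$ is closed under selections by partial computable selection functions, whenever these selections are defined.
\end{description}
Let (N4$^-$) be (N4) restricted to non-terminating selections. All these conditions are preserved under unions. So there is a largest class $\mathrm T_P$ satisfying (N1)--(N4), and a largest class $\mathrm H_P$ satisfying (N1)--(N3) and (N4$^-$). The results of~\cite{T16} give
\[
\mathrm{ML}_P\subset\mathrm T_P\subset\mathrm H_P.
\]

\begin{definition}
A member of $\mathrm H_P$ is a \emph{hereditary collective} for $P$. A \emph{derivation} is a finite composition of shufflings and non-terminating selections. It is \emph{computable} if all its factors are. A \emph{three-round derivation} has the form $S_3\Pi_3S_2\Pi_2S_1\Pi_1$, where the $\Pi_i$ are permutations and the $S_i$ are non-terminating selections.
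\end{definition}

Thus $\alpha\in\mathrm H_P$ if and only if $\alpha\in\Omega_e^\infty$ and $\Phi(\alpha)$ satisfies the LLN for every computable derivation $\Phi$. Our main result is the following.

\begin{theorem}[Characterization of hereditary collectives]\label{main}
Let $P$ be any finite probability space on $\Omega$, and let $\alpha\in\Omega^\infty$. The following are equivalent.
\begin{enumerate}
\item $\alpha$ passes every finite $P$-test.
\item $\alpha$ is a hereditary collective for $P$.
\item $\alpha\in\Omega_e^\infty$, and $\Phi(\alpha)$ satisfies the LLN for every computable three-round derivation $\Phi$.
\end{enumerate}
If $P$ is computable, each of them is equivalent to the Schnorr $P$-randomness of $\alpha$.
\end{theorem}

Call a set $\mathcal N\subset\Omega^\infty$ \emph{refutable} if there are finitely many computable three-round derivations such that every $\alpha\in\mathcal N$ is mapped by one of them to a sequence violating the LLN. Subsets and finite unions of refutable sets are refutable. The substance of Theorem~\ref{main} lies in the next statement, which is proved in Sections~\ref{exch} and~\ref{cover}.

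\begin{theorem}[Covering theorem]\label{covering}
For every $P$ and every finite $P$-test, the set of all $\alpha\in\Omega_e^\infty$ which fail the test is refutable.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Clearly (ii) implies (iii), and Theorem~\ref{covering} shows that (iii) implies (i). The last sentence follows from Proposition~\ref{finite}.

Assume (i). The sets $\Omega^n\setminus\Omega_e^n$ form a finite $P$-test, so $\alpha\in\Omega_e^\infty$. Suppose that $\Phi(\alpha)$ violates the LLN for a computable derivation $\Phi$. Since frequencies sum to one, there are $a\in\Omega$ and a rational $r>P(a)$ such that $\alpha$ lies in infinitely many of the sets
\[
A_n=\{\beta\mid N_a(\rest{\Phi(\beta)}{n})>rn\}.
\]
The map $\Phi$ is total and computable. By compactness, the $A_n$ are clopen and can be computed from $n$. Since $\Phi$ preserves $\lambda_P$, Hoeffding's inequality gives $\lambda_P(A_n)\le e^{-2n(r-P(a))^2}$. For a large integer $c$, the unions $\bigcup_{ct\le n<c(t+1)}A_n$, $t\in\N^+$, therefore form a finite $P$-test. The sequence $\alpha$ fails it, a contradiction.
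\end{proof}

\begin{corollary}[Completeness of the law of large numbers]\label{null}
Let $P$ be any finite probability space, and let $\mathcal N\subset\Omega_e^\infty$ be $\lambda_P$-null. There are finitely many three-round derivations, not necessarily computable, such that every $\alpha\in\mathcal N$ is mapped by one of them to a sequence violating the LLN.
\end{corollary}

\begin{proof}
Take $(C_n)$ from Proposition~\ref{finite}~(ii). The proof of Theorem~\ref{covering} applies without change relative to an oracle for this sequence.
\end{proof}

The next corollary uses the argument by which Nies, Stephan, and Terwijn~\cite{NST} compared Schnorr and Martin-L\"of randomness. Recall that $\alpha$ has \emph{high} degree if it computes a function dominating every computable function.

\begin{corollary}\label{high}
For any $P$, every hereditary collective which is not of high degree is an ensemble.
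\end{corollary}

\begin{proof}
Suppose that $\alpha\in\mathrm H_P\cap\bigcap_nU_n$ for a Martin-L\"of $P$-test $(U_n)$. Let $t(n)$ be the first stage at which a prefix of $\alpha$ is enumerated into $U_n$. For any computable $u$, the parts of $U_n$ enumerated by stage $u(n)$ form a finite $P$-test. By Theorem~\ref{main}, $t(n)>u(n)$ for almost all $n$. Since $\alpha$ computes $t$, it has high degree.
\end{proof}

The exception for high degrees cannot be dropped, even for $\mathrm T_P$.

\begin{theorem}[Insufficiency of the four conditions]\label{insufficient}
If $P$ is computable and $\#\Omega_e\ge2$, then $\mathrm T_P$ contains a sequence which is not Martin-L\"of $P$-random.
\end{theorem}

In the remaining proofs we assume that $\Omega=\Omega_e$ and $\#\Omega\ge2$. This loses nothing. A selection function on $\Omega_e$ extends to $\Omega$ by reading all other letters as a fixed letter of $\Omega_e$, and one on $\Omega$ restricts to $\Omega_e$. If $\#\Omega_e=1$, the set in Theorem~\ref{covering} is empty.

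\section{Exchangeability from the law of large numbers}\label{exch}

The symmetric group $\Sym(\ell)$ acts on $\Omega^\ell$ by $(\pi w)(\pi(i))=w(i)$. Its orbits are the \emph{type classes}. The \emph{density} of a set $V$ in a type class $O$ is $\#(V\cap O)/\#O$. Sets of small density in every type class underlie Martin-L\"of's tests for Bernoulli sequences~\cite{M66}.

\begin{theorem}[Exchangeability]\label{exchange}
There is a computable decreasing sequence of positive rationals $\delta_s$, depending only on $P$, with the following property. Let $(W_s)$ be a computable sequence of disjoint non-empty finite sets of places, whose union is decidable and has infinite complement. Let $(V_s)$ be a computable sequence of sets $V_s\subset\Omega^{\#W_s}$, where $V_s$ has density at most $\delta_s$ in every type class. Then
\[
\{\alpha\mid \alpha|_{W_s}\in V_s\text{ for infinitely many }s\}
\]
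is refutable.
\end{theorem}

The numbers $\delta_s$ do not depend on the sizes of the $W_s$. So the atypicality of a block may be arbitrarily small compared with its length. The proof rests on three lemmas.

\subsection{Permutations controlled by outcomes}

A selection cannot change the order of letters, and a shuffling cannot look at them. Together they can apply a permutation which depends on the outcomes.

\begin{lemma}\label{routing}
Let $(W_s)$ be as in Theorem~\ref{exchange}, put $\ell_s=\#W_s$, and let $(m_s)$ be a computable sequence in $\N^+$. There are sets $X_s$ of $m_s$ places with the following property. For every computable family of permutations $\pi_{s,x}\in\Sym(\ell_s)$, $x\in\Omega^{m_s}$, some computable derivation of the form $\Pi_3S_2\Pi_2S_1\Pi_1$ maps each $\alpha$ to
\[
(\pi_{1,x_1}w_1)\,x_1\,(\pi_{2,x_2}w_2)\,x_2\cdots,
\qquad\text{where } w_s=\alpha|_{W_s},\quad x_s=\alpha|_{X_s}.
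\]
\end{lemma}

\begin{proof}
Hand out the places outside $\bigcup_sW_s$ in increasing order. For each $s$ in turn, take $m_s$ places for $X_s$ and then $2\ell_s(\ell_s-1)$ \emph{spare} places. Every place is used. We describe the $s$th segment of each intermediate sequence, writing $w,x,\ell,\pi$ for $w_s,x_s,\ell_s,\pi_{s,x_s}$.

The permutation $\Pi_1$ lists $x$ and then $\ell$ rows of length $2\ell-1$. Row $i$ has $w(i)$ in the middle and spare letters elsewhere.

The selection $S_1$ keeps $x$, from which it computes $\pi$. In row $i$ it keeps the $\ell$ consecutive letters starting at place $\ell-\pi(i)+1$. The result is an $\ell\times\ell$ array with $w(i)$ in row $i$ and column $\pi(i)$.

The permutation $\Pi_2$ leaves $x$ in front and lists the array by columns. The selection $S_2$ keeps $x$, and from column $j$ it keeps the entry in row $\pi^{-1}(j)$. This gives $x\,(\pi w)$. Finally $\Pi_3$ moves $x$ behind $\pi w$.
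\end{proof}

\subsection{Two short lists for the controlling block}

Kassabov proved that the symmetric groups have generating sets of bounded size whose Cayley graphs form a family of expanders. We use the spectral form of this result. It follows from the discrete Cheeger inequality (see~\cite{HLW}) after adding inverses and copies of the identity. All norms in this subsection are $L^2$ norms for the uniform probability measure.

\begin{theorem}[Kassabov~\cite{Ka07}]\label{kassabov}
There are $d\in\N^+$ and a rational $\gamma\in(0,1)$ such that, for every $\ell$, there are $\tau_1,\dots,\tau_d\in\Sym(\ell)$ for which the operator
\[
f\mapsto\Bigl(g\mapsto\frac1d\sum_{j=1}^df(\tau_jg)\Bigr)
\]
has norm at most $1-\gamma$ on the real functions of mean zero on $\Sym(\ell)$.
\end{theorem}

The norm bound is decidable, so the $\tau_j$ can be computed from $\ell$ by search. A function $f$ on the type class of $w$ lifts isometrically to the function $g\mapsto f(gw)$. Hence the same bound holds on every type class.

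Fix $a\in\Omega$. For $u\in\Omega^d$, let $\tau_u=\tau_j$ if $a$ occurs in $u$ exactly once, at place $j$. Otherwise let $\tau_u$ be the identity. For a distribution $Q$ on $\Omega$, the operator taking $f$ to $w\mapsto\sum_uQ(u)f(\tau_uw)$ is a convex combination of the identity and the averaging operator above. Its norm on the functions of mean zero on a type class is at most
\[
\rho(Q)=1-\gamma\,d\,Q(a)(1-Q(a))^{d-1}.
\]
We have $\rho(P)<1$. By continuity we can fix a positive rational distribution $Q$ and a rational $\kappa>1$ such that
\begin{equation}\label{constants}
P\le\kappa Q\quad\text{on }\Omega,\qquad \kappa^d\rho<1,\qquad\text{where }\rho=\rho(Q).
\end{equation}
For $x=u_1\cdots u_k$ with $u_i\in\Omega^d$, put $\pi_x=\tau_{u_k}\cdots\tau_{u_1}$.

The proof of the next lemma repeatedly discards the well-behaved vertices of an expander. This device is familiar from Muchnik's theorem on conditional complexity (see~\cite{MRS}).

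\begin{lemma}\label{lists}
Let $V\subset\Omega^\ell$ have density at most $\rho^{2k}$ in every type class. From $\ell$, $k$, and $V$ one can compute sets $\Lambda^0(w),\Lambda^1(w)\subset\Omega^{dk}$, for $w\in\Omega^\ell$, each of $Q$-probability at most $2\rho^k$, such that
\[
x\in\Lambda^0(w)\cup\Lambda^1(\pi_xw)\qquad\text{for all }w\in V\text{ and }x\in\Omega^{dk}.
\]
\end{lemma}

\begin{proof}
We work inside one type class $O$. Consider the adjoint operators
\[
Af(w)=\sum_xQ(x)f(\pi_xw),\qquad A^*f(w)=\sum_xQ(x)f(\pi_x^{-1}w).
\]
Both fix the constants and preserve the functions of mean zero, on which they have norm at most $\rho^k$. Thus, if $Z\subset O$ has density $z\le\rho^{2k}$, then
\[
\norm{A1_Z}^2\le z^2+\rho^{2k}z\le2\rho^{2k}z.
\]
So the set $\{A1_Z>2\rho^k\}$ has density at most $z/2$. The same holds for $A^*$. Define
\[
Z_0=V\cap O,\qquad Z_i'=\{A^*1_{Z_i}>2\rho^k\},\qquad Z_{i+1}=Z_i\cap\{A1_{Z_i'}>2\rho^k\}.
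\]
The density at least halves at each step, so $Z_i$ and $Z_i'$ are empty for large $i$.

For $w\in Z_0$ let $i(w)$ be the largest $i$ with $w\in Z_i$. For $v\in O$ let $j(v)$ be the least $j$ with $v\notin Z_j'$. Put
\[
\Lambda^0(w)=\{x\mid\pi_xw\in Z'_{i(w)}\},\qquad
\Lambda^1(v)=\{x\mid\pi_x^{-1}v\in Z_{j(v)}\},
\]
and put $\Lambda^0(w)=\emptyset$ for $w\notin Z_0$. These sets have $Q$-probability at most $2\rho^k$, because $w\notin Z_{i(w)+1}$ and $v\notin Z'_{j(v)}$.

Let $w\in Z_0$, $x\notin\Lambda^0(w)$, and $v=\pi_xw$. Then $v\notin Z'_{i(w)}$, so $j(v)\le i(w)$. Hence $w\in Z_{j(v)}$, which means that $x\in\Lambda^1(v)$.
\end{proof}

\subsection{From short lists to biased selections}

The next lemma is a version of the principle that exponential gains can be detected by frequencies~\cite{Sch71,AMWZ,MMNRS}. We include a proof because $P$ need not be computable.

\begin{lemma}\label{forecast}
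Let $0<\theta<1$. Let $(\ell_s)$ and $(m_s)$ be computable sequences in $\N^+$ with $m_s\ge s\sum_{t<s}m_t$. Let $\Lambda_s(v)\subset\Omega^{m_s}$ be computable from $s$ and $v\in\Omega^{\ell_s}$, with $P(\Lambda_s(v))\le2\theta^{m_s}$. Then there are finitely many computable non-terminating selections with the following property. If
\[
\beta=v_1x_1v_2x_2\cdots,\qquad\abs{v_s}=\ell_s,\quad\abs{x_s}=m_s,
\]
and $x_s\in\Lambda_s(v_s)$ for infinitely many $s$, then one of the selections maps $\beta$ to a sequence violating the LLN.
\end{lemma}

\begin{proof}
Fix a rational $c>1$ with $c^3\theta<1$, and a rational distribution $P'$ with $P/c\le P'\le cP$. Fix a finite set $\mathcal R$ of positive rational distributions on $\Omega$ such that every distribution $q$ satisfies $q\le cr$ for some $r\in\mathcal R$. A sufficiently fine grid will do.

We attach a \emph{forecast} $r_{s,i}\in\mathcal R$ to the $i$th letter of $x_s$, using only earlier letters. Suppose that $\rest{x_s}{i-1}$ extends to a member of $\Lambda_s(v_s)$. Let $q$ be the distribution of the next letter under $P'$, conditioned on this prefix and on membership in $\Lambda_s(v_s)$. Let $r_{s,i}$ be the first $r\in\mathcal R$ with $q\le cr$. If there is no such extension, use a fixed element of $\mathcal R$.

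When $x_s\in\Lambda_s(v_s)$, the conditional probabilities telescope, and
\begin{equation}\label{gain}
\prod_{i=1}^{m_s}\frac{r_{s,i}(x_s(i))}{P(x_s(i))}
\ge\frac{c^{-m_s}P'(x_s)}{P'(\Lambda_s(v_s))\,P(x_s)}
\ge\tfrac12\,(c^3\theta)^{-m_s}.
\end{equation}

For $r\in\mathcal R$, let $S_r$ select from each $x_s$ its first letter and all letters with forecast $r$. It selects nothing else, and it is non-terminating. Suppose that every $S_r(\beta)$ satisfies the LLN. Let $n_{s,r}$ be the number of letters of $x_s$ with forecast $r$, and let $n_{s,r,b}$ be the number of these which equal $b$. By the end of $x_s$, the selection $S_r$ has chosen these letters and at most $m_s/s+1$ others. Hence $n_{s,r,b}=P(b)n_{s,r}+o(m_s)$. The logarithm of the left side of \eqref{gain} is therefore
\[
\sum_{r\in\mathcal R}n_{s,r}\sum_{b\in\Omega}P(b)\log\frac{r(b)}{P(b)}+o(m_s).
\]
Each inner sum is at most $0$ by Jensen's inequality. So \eqref{gain} holds for only finitely many $s$.
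\end{proof}

\begin{proof}[Proof of Theorem~\ref{exchange}]
Put $k_s=(s!)^2$, $m_s=dk_s$, and $\delta_s=\rho^{2k_s}$. Then $m_s\ge s\sum_{t<s}m_t$. Lemma~\ref{lists}, applied to $V_s$ and $k_s$, gives lists $\Lambda^0_s,\Lambda^1_s$ for the permutations $\pi_{s,x}$ constructed above. By \eqref{constants}, these lists have $P$-probability at most $2\theta^{m_s}$, where $\theta=\kappa\rho^{1/d}<1$.

Apply Lemma~\ref{routing} twice with the same sets $X_s$, once to the identity permutations and once to the $\pi_{s,x}$. The two derivations map $\alpha$ to
\[
w_1x_1w_2x_2\cdots\qquad\text{and}\qquad(\pi_{1,x_1}w_1)x_1(\pi_{2,x_2}w_2)x_2\cdots.
\]
Suppose that $w_s\in V_s$ infinitely often. Then either $x_s\in\Lambda_s^0(w_s)$ infinitely often, or $x_s\in\Lambda^1_s(\pi_{s,x_s}w_s)$ infinitely often. Follow the first derivation by the selections which Lemma~\ref{forecast} gives for $\Lambda^0$, and the second by those for $\Lambda^1$. This yields the required finite family of three-round derivations.
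\end{proof}

\section{The proof of the covering theorem}\label{cover}

We first move the test onto disjoint blocks, following Bartoszy\'nski's decomposition of null sets~\cite{Ba88}. Let $(\delta_s)$ be as in Theorem~\ref{exchange}.

\begin{lemma}\label{blocks}
The sequences failing a given finite $P$-test are covered by three sets of the form
\begin{equation}\label{blockset}
\{\alpha\mid\alpha|_{I_s}\in B_s\text{ for infinitely many }s\}.
\end{equation}
Here $(I_s)$ is a computable increasing sequence of finite intervals, separated by non-empty gaps, and $(B_s)$ is a computable sequence of sets $B_s\subset\Omega^{\#I_s}$ with $P(B_s)\le\delta_s/2$.
\end{lemma}

\begin{proof}
Let $(C_n)$ be the test, and fix a rational $q$ with $0<q\le\min_aP(a)$. Put $r_0=k_0=0$. For $i\ge1$, first choose $k_i>k_{i-1}$ with $q^{-r_{i-1}}2^{1-k_i}\le\delta_i/2$. Then choose $r_i>r_{i-1}$ exceeding the lengths of all strings in $\bigcup_{n<k_i}C_n$.

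The set $G_i=\bigcup_{k_i\le n<k_{i+1}}[C_n]$ has measure at most $2^{1-k_i}$ and depends only on the first $r_{i+1}$ letters. Put $I_i=(r_{i-1},r_{i+1}]$ and $B_i=\{\beta|_{I_i}\mid\beta\in G_i\}$. Then $q^{r_{i-1}}P(B_i)\le\lambda_P(G_i)$, so $P(B_i)\le\delta_i/2$. A sequence failing the test lies in infinitely many $G_i$. Split the indices into residue classes modulo $3$ and renumber each class. The bounds survive because $(\delta_s)$ is decreasing.
\end{proof}

We now join each block $I_s$ to a large pool of other places. If the frequencies in the pool are very close to $P$, then $B_s$ is small within the resulting type class. The LLN supplies no rate of convergence, but comparing consecutive pools does. Kjos-Hanssen~\cite{KH10} used such a comparison for Martin-L\"of tests.

\begin{proof}[Proof of Theorem~\ref{covering}]
By Lemma~\ref{blocks}, it suffices to show that a set of the form \eqref{blockset} is refutable. Put $L_s=\#I_s$. Choose computable positive rationals $\eta_s$ and a computable non-decreasing sequence of integers $n_s$ such that
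\[
\eta_{s+1}\le\frac{\eta_s}2,\qquad
\eta_s\le\frac{\delta_s}{8L_s},\qquad
\frac{\#\Omega}{\eta_s\sqrt{n_s}}\le\delta_s,\qquad
\frac{12L_s^2}{n_s}\le\delta_s.
\]
Let $J$ consist of every second place outside $\bigcup_sI_s$. Cut $J$ into consecutive \emph{pools} $J_s$ of size $n_s$. For a non-empty string $w$, let $F(w)$ be its empirical distribution, $F(w)(a)=N_a(w)/\abs w$. We define three refutable sets.

First, let $\mathcal N_1$ be the set of $\alpha$ such that $\alpha|_J$ violates the LLN. It is refuted by a single selection.

Second, let $\mathcal N_2$ be the set of $\alpha$ such that
\begin{equation}\label{pools}
\norm{F(\alpha|_{J_s})-F(\alpha|_{J_{s+1}})}_1>\eta_s
\end{equation}
for infinitely many $s$. Take a uniformly random word from a type class on $J_s\cup J_{s+1}$. Each pool is then a sample without replacement from the same urn. The frequency of a letter has the same mean in both pools, and variance at most $1/(4n_s)$. So the left side of \eqref{pools} has expectation at most $\#\Omega/\sqrt{n_s}$. By Markov's inequality, the words satisfying \eqref{pools} have density at most $\delta_s$ in the type class. Theorem~\ref{exchange}, applied separately to even and odd $s$, shows that $\mathcal N_2$ is refutable.

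Third, put $W_s=I_s\cup J_s$. Let $B_s'$ be the set of words on $W_s$ whose part on $I_s$ lies in $B_s$. Let $V_s$ be the union of the sets $B_s'\cap O$ over all type classes $O$ in which $B_s'$ has density at most $\delta_s$. By Theorem~\ref{exchange}, the set $\mathcal N_3$ of all $\alpha$ with $\alpha|_{W_s}\in V_s$ infinitely often is refutable.

Now let $\alpha\notin\mathcal N_1\cup\mathcal N_2$. Then $F(\alpha|_{J_s})$ converges, and for large $s$ it is within $2\eta_s$ of its limit. Since $\alpha|_J$ satisfies the LLN, the limit is $P$. For large $s$, the word $w=\alpha|_{W_s}$ therefore satisfies
\[
\norm{F(w)-P}_1\le2\eta_s+2L_s/n_s.
\]
The density of $B_s'$ in the type class of $w$ is the probability that $L_s$ letters drawn from $w$ without replacement form a word of $B_s$. Drawing with replacement changes this probability by at most $L_s^2/n_s$, which bounds the probability of a repeated draw. Replacing $F(w)$ by $P$ changes it by at most $L_s\norm{F(w)-P}_1$. Hence the density is at most
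\[
P(B_s)+2L_s\eta_s+3L_s^2/n_s\le\delta_s.
\]
For large $s$, then, $\alpha|_{I_s}\in B_s$ implies $\alpha|_{W_s}\in V_s$. So the set \eqref{blockset} is contained in $\mathcal N_1\cup\mathcal N_2\cup\mathcal N_3$.
\end{proof}

\section{The four conditions do not imply Martin-L\"of randomness}\label{counter}

In this section $P$ is computable, and $p=\max_aP(a)<1$.

A \emph{chain} $\Phi$ is a list $\varphi_1,g_1,\dots,\varphi_m,g_m$ of computable injections $\varphi_i$ and partial computable selection functions $g_i$, where $g_m$ selects either the odd places or the even places. On input $\alpha$, put $Y_1=\alpha\circ\varphi_1$. Obtain $Y_{i+1}$ by selecting from $Y_i$ with $g_i$ and then shuffling with $\varphi_{i+1}$. If all the selections are defined, $\Phi(\alpha)$ is the output of the last one. The \emph{completed chain} $\overline\Phi$ uses completed selections with independent auxiliary sequences. It preserves $\lambda_P$.

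We prove more than Theorem~\ref{insufficient} requires.

\begin{theorem}\label{fragile}
Let $P$ be computable and positive, with $\#\Omega\ge2$, and let $\mathcal N$ be any $\lambda_P$-null set. There is a sequence $\alpha\notin\mathrm{ML}_P$ such that $\Phi(\alpha)\notin\mathcal N$ for every chain $\Phi$ which is defined on $\alpha$.
\end{theorem}

We place prefixes of $\alpha$ in small sets with short descriptions, as in the separations of Kastermans and Lempp~\cite{KL10}, Bienvenu et al.~\cite{BHKM}, and Liu and Meng~\cite{LM26}. From the first two we also take the use of a count, given as advice, to learn which places an injection visits. Those works concern single betting strategies. To handle compositions, we choose sets which become undetectable once enough letters have been discarded.

Fix an integer $c$ with $p^c\le1/4$. For $k\in\N^+$ put $\varepsilon=2^{-k}$ and $R=ck$, so that $p^R\le\varepsilon^2$. A \emph{lossy observation} of $\Omega^b$ is a family of probability distributions $K(\cdot\mid z)$, $z\in\Omega^b$, on some $\Omega^n$, such that
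\begin{equation}\label{lossy}
P(z)K(w\mid z)\le p^RP(w)\qquad\text{for all }z,w.
\end{equation}
For example, deleting the letters at a fixed set of $R$ places is a lossy observation. The next lemma is a variant of the leftover hash lemma~\cite{ILL} and of the random construction of exposure-resilient functions~\cite{DSS}.

\begin{lemma}\label{randomset}
Fix $\sigma\in\Omega^*$ and $\eta>0$. The following holds for all large $k$ and all $b\ge2R$. Let $\mu$ be the distribution $P$ on $\Omega^b$, conditioned on extending $\sigma$. Suppose that we are given at most $2^{b+1}$ objects, each a function $h\colon\Omega^b\to[0,1]$ or a lossy observation $K$. Then there is a set $E\subset\Omega^b$ of extensions of $\sigma$ such that $\nu=\varepsilon^{-1}1_E\,\mu$ satisfies
\begin{equation}\label{close}
\Bigl|\sum_z(\nu-\mu)(z)h(z)\Bigr|<\eta,\qquad
\sum_w\Bigl|\sum_z(\nu-\mu)(z)K(w\mid z)\Bigr|<\eta
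\end{equation}
for all the given $h$ and $K$.
\end{lemma}

\begin{proof}
Put each extension of $\sigma$ into $E$ independently with probability $\varepsilon$. The variables $\varepsilon^{-1}1_E(z)-1$ have mean zero and variance at most $1/\varepsilon$. Let $\bar K(w)=\sum_z\mu(z)K(w\mid z)$. By \eqref{lossy} and the Cauchy--Schwarz inequality, the second expression in \eqref{close} has expectation at most
\[
\sum_w\Bigl(\frac1\varepsilon\sum_z\mu(z)^2K(w\mid z)^2\Bigr)^{1/2}
\le\Bigl(\frac{p^R}{\varepsilon P(\sigma)}\Bigr)^{1/2}\sum_w\bigl(P(w)\bar K(w)\bigr)^{1/2}
\le\Bigl(\frac{\varepsilon}{P(\sigma)}\Bigr)^{1/2}.
\]
The same bound holds for the first expression, since $\sum_z\mu(z)^2\le p^b/P(\sigma)$. For large $k$ the bound is below $\eta/2$.

Changing the membership of one $z$ changes either expression by at most $\mu(z)/\varepsilon$. The squares of these numbers sum to at most $p^{b/2}/P(\sigma)$. By McDiarmid's inequality~\cite{McD}, each expression exceeds its mean by $\eta/2$ with probability at most $\exp(-\eta^2P(\sigma)p^{-b/2}/2)$. This is less than $2^{-b-1}$ for large $b$.
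\end{proof}

Fix a universal programming language with binary programs. Let $U_t$ be the union of all sets $[E]$, where $E$ is a finite set output by a program $q$ and $\lambda_P([E])<2^{-2\abs q-t-2}$. Then $\lambda_P(U_t)\le2^{-t-1}$. Since $P$ is computable, $(U_t)$ is a Martin-L\"of $P$-test.

\begin{lemma}\label{extension}
Let $\Phi_1,\dots,\Phi_s$ be chains and $O_1,\dots,O_s$ open sets. For $\alpha$ with distribution $\lambda_P$, put
\[
D_e(\sigma)=\Pr\bigl(\overline{\Phi_e}(\alpha)\in O_e\bigm|\alpha\text{ extends }\sigma\bigr),
\qquad D=\sum_{e\le s}D_e.
\]
If $D(\sigma_0)<1$, then for every $t$ there is a proper extension $\tau$ of $\sigma_0$ with $D(\tau)<1$ and $[\{\tau\}]\subset U_t$.
\end{lemma}

\begin{proof}
Fix a rational $\eta>0$ with $D(\sigma_0)+(8s+1)\eta<1-\eta$.

\medskip\noindent\textbf{Step 1. Fixing the typical behavior.}
Run a chain on a sequence. Let $j$ be the first index such that either $g_j$ has an undefined decision on $Y_j$, or all its decisions are defined and infinitely many are NO. We say that the chain \emph{stalls} or \emph{thins} at $j$, respectively. Such a $j$ exists because of the form of $g_m$. For $i<j$, the function $g_i$ rejects only a finite set $X_i$ of places. Call $j$, the sets $X_i$, and the case which occurs the \emph{history}. There are countably many histories, and each is a Borel event.

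Since $D$ is a bounded martingale, $\lim_nD(\rest{\alpha}{n})\le D(\sigma_0)$ on a set of extensions of $\sigma_0$ of positive measure. By L\'evy's zero-one law, the conditional probability of the history of $\alpha$, given $\rest{\alpha}{n}$, tends to $1$ almost surely. Take an $\alpha$ with both properties, and a long prefix $\sigma$ of it which properly extends $\sigma_0$. Then $D(\sigma)<D(\sigma_0)+\eta$, and each chain has a \emph{typical history}, of probability greater than $1-\eta$ given $\sigma$.

If a chain stalls on this $\alpha$, a finite prefix already leads to the undefined decision. We take $\sigma$ to include that prefix. The corresponding $D_e$ is then constant on the extensions of $\sigma$.

For each other chain the typical history is thinning. On that history $Y_i=\alpha\circ f_i$ for $i\le j$. Here $f_1=\varphi_1$ and $f_{i+1}=f_i\circ\psi_i\circ\varphi_{i+1}$, where $\psi_i$ enumerates $\N^+\setminus X_i$ in increasing order. The $f_i$ are computable injections with decreasing ranges.

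\medskip\noindent\textbf{Step 2. A small set with a short program.}
The string $\sigma$, the number $\eta$, the chains, and their typical histories are now fixed. Given a large $k$, we compute a set $E$. The following is done for each thinning chain, and probabilities are conditioned on $\sigma$.

Search for $n_0$ such that, with probability greater than $1-2\eta$, the first $n_0$ decisions of $g_j$ are reached and defined, and at least $R$ of them are NO. This event is r.e.\ open, and the typical history ensures that the search ends. Choose a single $b\ge\max\{2R,\abs\sigma\}$ which bounds $f_j(1),\dots,f_j(n_0)$ for all thinning chains. Write $Z=\rest{\alpha}{b}$.

For $i\le j$, let $r_i$ be the number of places in $[1,b]$ outside the range of $f_i$. We give the numbers $\min\{r_i,R\}$ to the program as advice. This takes $O(\log k)$ bits. If $r_i<R$, the advice lets us compute the finite set $f_i^{-1}([1,b])$. Choose $n\ge n_0$ beyond all these finite sets and beyond all the $X_i$.

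Consider the event that the first $n$ decisions of $g_1,\dots,g_j$ are reached and defined, that those of $g_i$ reject exactly $X_i$ for $i<j$, and that $g_j$ rejects at least $R$ of its first $n_0$ letters. It is r.e.\ open and has probability greater than $1-3\eta$. Compute a finite union $G$ of cylinders inside it, each determining these computations, which still has probability greater than $1-3\eta$. Put $h(z)=\Pr(\alpha\notin G\mid Z=z)$ for $z$ extending $\sigma$, and $h(z)=0$ otherwise.

We define a \emph{modified chain} by changing the first $n$ decisions of $g_1,\dots,g_j$. For $i<j$ they reject exactly $X_i$, whatever the input. For $g_j$ we keep the decisions at the proper prefixes of the finitely many strings $\rest{Y_j}{n}$ arising from $G$. At all other strings of length less than $n$ the decision is NO. On $G$, the completed original and modified chains have the same output. Moreover, the modified $g_j$ rejects at least $R$ of the first $n_0$ letters of every input. Indeed, it follows a run arising from $G$ for as long as possible, and afterwards it rejects every letter up to place $n$.

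If $r_j<R$, apply the completed selection by the modified $g_j$ to $\alpha\circ f_j$, and let $\omega$ be the first $n$ output letters. Put $K(w\mid z)=\Pr(\omega=w\mid Z=z)$, where in this paragraph $\alpha$ has the unconditioned distribution $\lambda_P$. All letters of $Z$ which occur in $\alpha\circ f_j$ occur by place $n$. By Lemma~\ref{doob}, $K$ is therefore computable, and the output after $\omega$ is independent of $(Z,\omega)$. The string $z$ determines the first $n_0$ letters $y$ of $\alpha\circ f_j$, and at least $R$ letters of $y$ are rejected. Lemma~\ref{doob} gives
\[
P(z)K(w\mid z)\le\Pr\bigl(\rest{(\alpha\circ f_j)}{n_0}=y,\ \omega=w\bigr)\le p^RP(w).
\]
So $K$ is a lossy observation.

Apply Lemma~\ref{randomset} to the constant function $1$, the functions $h$, the observations $K$, and all deletions of $R$ places. There are at most $2^b+2s+1\le2^{b+1}$ of these. The conditions \eqref{close} are strict inequalities between computable reals, so a search finds a suitable $E$. Thus $E$ is output by a program of length $O(\log k)$. Also $\lambda_P([E])=P(\sigma)\,\varepsilon\sum_z\nu(z)<2^{1-k}$. For large $k$ we obtain $[E]\subset U_t$.

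\medskip\noindent\textbf{Step 3. The chains do not detect $E$.}
Fix a thinning chain $\Phi_e$. Let $Y_i'$ be the input of the $i$th selection in the completed modified chain. Let $i\le j$, and suppose that $i=1$ or $r_{i-1}<R$. We claim that, given $Z$, the sequence $Y_i'$ has the same distribution as $\alpha\circ f_i$.

This is clear for $i=1$. For the inductive step, $Y'_{i-1}$ is distributed as $\alpha\circ f_{i-1}$. Its part after place $n$ thus has distribution $\lambda_P$ and is independent of $Z$ and of the first $n$ letters. The modified selection deletes exactly $X_{i-1}$ from the first $n$ letters. By Lemma~\ref{doob}, its output has the same distribution as if it kept all later letters. Shuffling by $\varphi_i$ proves the claim.

Let $D_e'(z)$ be defined like $D_e(z)$, but for the modified chain. If $r_j<R$, the claim shows that
\begin{equation}\label{factor}
D_e'(z)=\sum_wK(w\mid z)\,u(w)
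\end{equation}
for some function $u$ with values in $[0,1]$. Otherwise take the least $i$ with $r_i\ge R$. By the claim, the distribution of $Y_i'$ does not depend on the letters of $z$ at $R$ places missed by $f_i$. Then \eqref{factor} holds with $K$ the deletion of those places.

We also have $\abs{D_e(z)-D_e'(z)}\le h(z)$ and $\sum_z\mu(z)h(z)<3\eta$. Together with \eqref{close} and \eqref{factor}, this gives
\[
\sum_z\nu(z)D_e(z)\le\sum_z\mu(z)D_e(z)+2\sum_z\mu(z)h(z)+2\eta\le D_e(\sigma)+8\eta.
\]
The bound $D_e(\sigma)+8\eta$ also holds for a stalling chain, since its $D_e$ is constant above $\sigma$. Summing over $e$, we get
\[
\sum_z\nu(z)D(z)\le D(\sigma_0)+(8s+1)\eta<1-\eta<\sum_z\nu(z).
\]
Hence some $\tau\in E$ has $D(\tau)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fragile}]
List all chains as $\Phi_1,\Phi_2,\dots$, and let $\sigma_0$ be the empty string. Suppose that $\sum_{e<s}D_e(\sigma_{s-1})<1$. For any open $O_s$ we have $D_s(\sigma_{s-1})\le\lambda_P(O_s)/P(\sigma_{s-1})$. So we can choose an open $O_s\supset\mathcal N$ with $\sum_{e\le s}D_e(\sigma_{s-1})<1$. Lemma~\ref{extension} gives a proper extension $\sigma_s$ with $\sum_{e\le s}D_e(\sigma_s)<1$ and $[\{\sigma_s\}]\subset U_s$.

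The limit $\alpha$ of the $\sigma_s$ lies in every $U_s$, so $\alpha\notin\mathrm{ML}_P$. Suppose that $\Phi_e(\alpha)$ is defined and lies in $\mathcal N$. Since $O_e$ is open, a finite prefix of $\alpha$ forces the output into $O_e$. Then $D_e(\sigma_s)=1$ for large $s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{insufficient}]
Apply Theorem~\ref{fragile} to the set of sequences violating the LLN. Let $\beta$ be obtained from $\alpha$ by finitely many of the operations in (N3) and (N4). The subsequences of $\beta$ at the odd and at the even places are outputs of chains on $\alpha$. Both satisfy the LLN, and hence so does $\beta$. Therefore $\alpha\in\mathrm T_P$.
\end{proof}

\section{Concluding remarks}\label{concl}

For the fair coin, Wang showed that some Schnorr random sequence is not a collective in Church's sense (see~\cite[Section~8.4]{DH10}). With Theorems~\ref{main} and~\ref{insufficient}, this gives
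\[
\mathrm{ML}_P\subsetneq\mathrm T_P\subsetneq\mathrm H_P=\{\alpha\mid\alpha\text{ is Schnorr random}\}.
\]
Tadaki's conditions thus justify the Schnorr version of his thesis. The Martin-L\"of version needs a further premise. By Corollary~\ref{high}, it is enough to assume that the sequence of outcomes is not of high degree.

Three questions remain. First, we have no characterization of $\mathrm T_P$ itself by tests. Second, we do not know which high degrees contain members of $\mathrm T_P\setminus\mathrm{ML}_P$, or whether each such sequence computes the halting problem. Third, one round of permutation and selection does not suffice in Theorem~\ref{main}, by the examples of~\cite{vL87,Sh89}, while three rounds do. We do not know whether two suffice.

\begin{thebibliography}{99}

\bibitem{AMWZ} K. Ambos-Spies, E. Mayordomo, Y. Wang, and X. Zheng, Resource-bounded balanced genericity, stochasticity and weak randomness, \emph{Proc.\ STACS}, 1996.

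\bibitem{Ba88} T. Bartoszy\'nski, On covering of real line by null sets, \emph{Pacific J. Math.} 131 (1988).

\bibitem{BHKM} L. Bienvenu, R. H\"olzl, T. Kr\"aling, and W. Merkle, Separations of non-monotonic randomness notions, arXiv:0907.2324.

\bibitem{Ch40} A. Church, On the concept of a random sequence, \emph{Bull.\ Amer.\ Math.\ Soc.} 46 (1940).

\bibitem{DSS} Y. Dodis, A. Sahai, and A. Smith, On perfect and adaptive security in exposure-resilient cryptography, \emph{Proc.\ EUROCRYPT}, 2001.

\bibitem{Do36} J. L. Doob, Note on probability, \emph{Ann.\ of Math.} 37 (1936).

\bibitem{DH10} R. G. Downey and D. R. Hirschfeldt, \emph{Algorithmic Randomness and Complexity}, Springer, 2010.

\bibitem{GHR} P. G\'acs, M. Hoyrup, and C. Rojas, Randomness on computable probability spaces: a dynamical point of view, arXiv:0902.1939.

\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson, Expander graphs and their applications, \emph{Bull.\ Amer.\ Math.\ Soc.} 43 (2006).

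\bibitem{ILL} R. Impagliazzo, L. A. Levin, and M. Luby, Pseudo-random generation from one-way functions, \emph{Proc.\ STOC}, 1989.

\bibitem{Ka07} M. Kassabov, Symmetric groups and expander graphs, \emph{Invent.\ Math.} 170 (2007).

\bibitem{KL10} B. Kastermans and S. Lempp, Comparing notions of randomness, \emph{Theoret.\ Comput.\ Sci.} 411 (2010).

\bibitem{KH10} B. Kjos-Hanssen, The probability distribution as a computational resource for randomness testing, arXiv:1408.2850.

\bibitem{LM26} C. Liu and B. Meng, Separating Kolmogorov--Loveland randomness from Martin-L\"of randomness, arXiv:2611.31004.

\bibitem{Lo66} D. Loveland, A new interpretation of the von Mises' concept of random sequence, \emph{Z. Math.\ Logik Grundlagen Math.} 12 (1966).

\bibitem{M66} P. Martin-L\"of, The definition of random sequences, \emph{Information and Control} 9 (1966).

\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

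\bibitem{Me03} W. Merkle, The Kolmogorov--Loveland stochastic sequences are not closed under selecting subsequences, \emph{J. Symbolic Logic} 68 (2003).

\bibitem{MMNRS} W. Merkle, J. S. Miller, A. Nies, J. Reimann, and F. Stephan, Kolmogorov--Loveland randomness and stochasticity, \emph{Ann.\ Pure Appl.\ Logic} 138 (2006).

\bibitem{MRS} D. Musatov, A. Romashchenko, and A. Shen, Variations on Muchnik's conditional complexity theorem, \emph{Theory Comput.\ Syst.} 49 (2011).

\bibitem{NST} A. Nies, F. Stephan, and S. A. Terwijn, Randomness, relativization and Turing degrees, \emph{J. Symbolic Logic} 70 (2005).

\bibitem{Pe} T. Petrovi\'c, A pair of universal sequence-set betting strategies, preprint.

\bibitem{Ru16} J. Rute, When does randomness come from randomness?, arXiv:1508.05082.

\bibitem{Sch71} C. P. Schnorr, \emph{Zuf\"alligkeit und Wahrscheinlichkeit}, Lecture Notes in Mathematics 218, Springer, 1971.

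\bibitem{Sh89} A. Shen, On relations between different algorithmic definitions of randomness, \emph{Soviet Math.\ Dokl.} 38 (1989).

\bibitem{T16} K. Tadaki, An operational characterization of the notion of probability by algorithmic randomness and its applications, arXiv:1611.06201.

\bibitem{vL87} M. van Lambalgen, Von Mises' definition of random sequences reconsidered, \emph{J. Symbolic Logic} 52 (1987).

\bibitem{Vi39} J. Ville, \emph{\'Etude critique de la notion de collectif}, Gauthier-Villars, 1939.

\end{thebibliography}

\end{document}
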